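# A Nearly Linear-Time Algorithm for Clustering Mixtures with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we cluster high-dimensional mixtures whose components have different and unknown variances. Each component has weight at least $\alpha$ and covariance at most $\sigma_i^2I$, and the number of components is unknown. The fastest existing algorithm (Diakonikolas et al., 2022) takes $n^{1+\epsilon}d$ time on $n$ points in $\mathbb R^d$. It requires a separation that scales with the *largest* $\sigma_i$ and has an extra logarithmic factor. The optimal separation, of order $(\sigma_i+\sigma_j)/\sqrt\alpha$, was reached by Diakonikolas et al. (2025) with convex programming.

We propose the *Adaptive Scale Clustering Algorithm* (`ASCA`), which works at the optimal separation in time $\tilde O(nd+n/\alpha)$. This is nearly linear whenever $d\ge1/\alpha$. `ASCA` recovers the clusters and their number for nearly balanced mixtures, and for log-concave mixtures with arbitrary weights and covariances. It also tolerates adversarial outliers. Its main step finds a single subspace of dimension $O(1/\alpha)$ that passes near the mean of *every* large subset of the data, at that subset's own scale. As a by-product, we obtain list-decodable mean estimation with optimal error in the same running time, without knowing the variance.

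## 1 Introduction

Large data sets are often pooled from many populations, such as users, devices or patient groups, and the first task is to tell these populations apart. Their number is rarely known, and some are far more spread out than others. The data may also be too large for anything beyond a small number of passes. We study these difficulties together, for mixtures of distributions with bounded covariance.

One line of work projects the data on its top principal components and clusters the projections (Vempala and Wang, 2004; Awasthi and Sheffet, 2012). For $k$ equally weighted components of variance at most $\sigma^2$, this succeeds when the means are about $\sigma\sqrt k$ apart. However, one diffuse component can occupy all the top directions and hide the differences between the tight ones.

A second line uses list-decodable mean estimation (Charikar et al., 2017), in which each component regards all the others as outliers. Cherapanamjeri et al. (2020) obtained the optimal error in time $\tilde O(nd)\cdot\mathrm{poly}(1/\alpha)$, and Diakonikolas et al. (2021) reduced the time to $\tilde O(nd/\alpha)+\mathrm{poly}(1/\alpha)$. Diakonikolas et al. (2022) reached $n^{1+\epsilon}d$ for every fixed $\epsilon>0$, at the price of a factor $\log(1/\alpha)$ in the error and in the separation. All of these algorithms work with one variance bound for the whole mixture.

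More recently, Diakonikolas et al. (2025) showed that the *fine-grained* separation $(\sigma_i+\sigma_j)/\sqrt\alpha$ suffices in polynomial time. Their algorithm runs a list decoder at many scales and checks the candidates with convex programs. It is therefore natural to ask whether the optimal separation is compatible with nearly linear time. To our knowledge, no such outlier-robust algorithm was known even when all the $\sigma_i$ are equal and given. In this paper, we provide one.

**Model of computation:** We count exact arithmetic operations. The algorithm receives a resolution $\sigma_0\le\min_i\sigma_i$. We write $R$ for the larger of $2\sigma_0$ and the maximum norm of a data point. The notation $\tilde O$ hides powers of $\log(ndR/(\alpha\sigma_0))$, so a very crude $\sigma_0$ is enough. We have not optimized constants.

### 1.1 Our Contributions

#### 1.1.1 Algorithmic

Our main result is Theorem 2. For $d\ge1/\alpha$ and constant accuracy, it compares with earlier work as follows.

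| | Separation of components $i,j$ | Time |
|---|---|---|
| Diakonikolas et al. (2022) | $\max_l\sigma_l\cdot\log(1/\alpha)/\sqrt\alpha$ | $n^{1+\epsilon}d$ |
| Diakonikolas et al. (2025) | $(\sigma_i+\sigma_j)/\sqrt\alpha$ | polynomial |
| `ASCA` | $(\sigma_i+\sigma_j)/\sqrt\alpha$ | $\tilde O(nd)$ |

`ASCA` needs $\tilde O(d/\alpha)$ samples. For log-concave components, it also drops the requirement of Diakonikolas et al. (2025) that they be well conditioned and high dimensional.

Each of the two stages of `ASCA` has a further application. The first gives list-decodable mean estimation with optimal error (Theorem 3). The second, combined with a sum-of-squares list decoder, clusters arbitrary Gaussians in polynomial time at separation about $(\sigma_i+\sigma_j)\alpha^{-\gamma}$, for any fixed $\gamma>0$ (Theorem 4).

#### 1.1.2 Technical Novelty

We do not search over variances. Instead, each point carries its own scale, which may move in both directions. We adjust these scales so that the rescaled data always has only $O(1/\alpha)$ large directions. A potential that is logarithmic on large eigenvalues and nearly zero on small ones bounds the number of rounds by a polylogarithm. Errors made in early rounds decay geometrically under our stopping rule, and this is why the separation loses no logarithmic factor.

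## 2 Related Work

Pairwise separation conditions go back to Achlioptas and McSherry (2005) and Kannan et al. (2005), for Gaussian and log-concave components. Bhattacharyya et al. (2022) determine the number of clusters under a separation that is a larger polynomial in $1/\alpha$. Higher moments allow separation below $\sqrt k$ under a common variance bound (Hopkins and Li, 2018; Kothari et al., 2018) and for spherical Gaussians (Diakonikolas et al., 2018).

We use several known ideas. Scoring points in a whitened top eigenspace, and finishing in dimension $O(1/\alpha)$, come from Diakonikolas et al. (2021). Per-point scales appear in the estimator of Tyler (1987), and our thresholded updates resemble those of Young (2001). Processing candidates by increasing radius follows Mettu and Plaxton (2003) and Diakonikolas et al. (2025).

The numerical tools are also known. We apply a soft spectral projection through ridge regression (Frostig et al., 2016), precondition with a low-rank approximation (Gonen et al., 2016), and estimate scores by random projection (Spielman and Srivastava, 2011).

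## 3 Problem Formulation

We draw $n\ge3$ independent samples from $\sum_{i=1}^kw_iD_i$ on $\mathbb R^d$. Component $D_i$ has mean $\mu_i$, covariance at most $\sigma_i^2I$ and weight $w_i\ge\alpha$. Fix an accuracy $\delta\in(0,0.01]$. An adversary inspects the samples and replaces at most $\delta\alpha n$ of them, and we observe the resulting points $x_1,\dots,x_n$. Let $S_i$ be the surviving samples from $D_i$. Points are counted with multiplicity, and the algorithm knows only $\alpha$ and $\sigma_0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for sufficiently large absolute constants. For a set $S$ of data points, $\mu_S$ is its mean and $\sigma_S^2$ is the largest eigenvalue of its empirical covariance.

**Definition 1 (Fine-grained separation).** The mixture is *$\delta$-separated* if for all $i\ne j$,
$$\|\mu_i-\mu_j\|\ge C\,\frac{\sigma_i+\sigma_j}{\sqrt{\alpha\delta}}.$$

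Our goal is to recover each $S_i$ up to $O(\delta)|S_i|$ errors.

**Remark 1 (Optimality).** Take $k\ge2$ equal weights. Let $D_i$ output $e_i$ with probability $1-20\delta$, and otherwise $e_i+e_j$ for a uniformly random $j\ne i$. We may take $\sigma_i^2=20\delta/(k-1)$, and the means are at least $1$ apart. So Definition 1 holds with a smaller constant. The point $e_i+e_j$ is equally likely under $D_i$ and $D_j$, so about a $10\delta$ fraction of the points must be mislabelled.

**Remark 2 (Identifiability).** A heavy component may itself consist of two well separated components. Hence recovering $k$ requires an assumption on the weights or on the shapes (Diakonikolas et al., 2025). Theorem 2 gives guarantees both with and without such an assumption.

## 4 Algorithm: `ASCA`

`ASCA` first calls `RESCALE()` to obtain a projection, which defines a distance. It then chooses centers with `SEED()` and labels the points with `ASSIGN()`.

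> **Algorithm 1: `ASCA`**
>
> **Input:** $x_1,\dots,x_n$, $\alpha$, $\sigma_0$.
>
> 1. $P\leftarrow$ `RESCALE`$(\alpha/2,\sigma_0)$.
> 2. Draw $G\in\mathbb R^{\ell\times d}$ with independent entries $\pm1/\sqrt\ell$, where $\ell=\lceil C\log n\rceil$. Set $\mathsf{dist}(x,y)=\|GP(x-y)\|$.
> 3. Run `SEED()` and then `ASSIGN()` with this distance.

### 4.1 `RESCALE()`

On input $(\alpha,\sigma_0)$, set
$$q=\lceil\log_2(4d)\rceil,\quad p=4q,\quad \eta=\frac1{50p},\quad r=\Big\lceil\frac{2000}{\alpha}\Big\rceil,\quad s=16r,\quad H=\frac2\eta\ln\frac R{\sigma_0}.$$
For $\lambda\ge0$, define
$$h(\lambda)=\sum_{a=q}^{2q}\binom{2q}{a}\frac{\lambda^a}{(1+\lambda)^{2q}},\qquad g(\lambda)=h(\lambda)^2,\qquad f(\lambda)=\frac{g(\lambda)}{\lambda},$$
with $f(0)=0$. The function $g$ is a smooth step from $0$ to $1$ near $\lambda=1$. Given scales $u_1,\dots,u_n>0$, let
$$M=\frac1n\sum_j\frac{x_jx_j^\top}{u_j},\qquad \rho=\operatorname{tr}g(M),\qquad \tau_j=\frac{x_j^\top f(M)x_j}{u_j}.$$
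We call $\rho$ the *soft rank* and $\tau_j$ the *score* of $x_j$. The average score equals $\rho$.

We use two numerical subroutines, described in Appendix A. `PCA()` returns a projection on an approximate top-$s$ eigenspace of $M$. `SCORES()` returns estimates with
$$\tau_j/2-1\le\hat\tau_j\le2\tau_j+1.\tag{1}$$

> **Algorithm 2: `RESCALE`$(\alpha,\sigma_0)$**
>
> 1. Set $u_j\leftarrow R^2$ for all $j$, and set a counter $c\leftarrow0$.
> 2. While $c<H$, compute $\hat\tau\leftarrow$ `SCORES()` and take one of the following steps.
>    - *Shrink*, if $\frac1n\sum_j\hat\tau_j\le r$. Multiply every $u_j$ by $1-\eta$, and add $1$ to $c$.
>    - *Inflate*, otherwise. Divide $u_j$ by $1-\eta$ for every $j$ with $\hat\tau_j\ge r/2$, and subtract $1/100$ from $c$.
> 3. Return `PCA()`.

The procedure aborts if it exceeds $154H$ rounds. This can happen only if a randomized subroutine has failed.

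### 4.2 `SEED()` and `ASSIGN()`

Let $B(z,t)=\{x\in\mathbb R^d:\mathsf{dist}(x,z)\le t\}$. For $B=B(z,t)$, write $3B=B(z,3t)$, and let $|B|$ be the number of data points in $B$. Call $B$ *isolated* if $|B|\ge0.9\alpha n$ and $|3B|\le1.1|B|$.

**Subroutine `SEED()`:** Sample $\lceil C\log(n)/\alpha\rceil$ data points uniformly as candidates. For each candidate $z$, sort the distances from $z$ and find the smallest $t(z)$ for which $B(z,t(z))$ is isolated. Process the candidates by increasing $t(z)$. Keep $z$ as a center if every earlier center is at distance more than $5t(z)$.

**Subroutine `ASSIGN()`:** Label each point by its nearest center. Also output, for each center $z$, its *trimmed cell*. This consists of the data points in $B(z,\mathrm{gap}(z)/3)$, where $\mathrm{gap}(z)$ is the distance to the nearest other center, or $\infty$ if there is none.

### 4.3 Discussion

One can view $u_j$ as a guess for the variance of the cluster containing $x_j$. If the guesses on a cluster are much too large, the cluster is essentially a single vector in the rescaled data. It then accounts for about one unit of soft rank. Inflation occurs only when the soft rank is much larger than $1/\alpha$, so such a cluster has low scores and its guesses keep shrinking. This reasoning applies to all clusters at once, whatever their variances.

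## 5 Theoretical Guarantees

We begin with `RESCALE()`, which needs no assumption on the data.

**Theorem 1 (One subspace for all scales).** *On any $n$ points, `RESCALE`$(\alpha,\sigma_0)$ runs in time $\tilde O(nd+d^2/\alpha)$. With probability at least $0.99$, it returns an orthogonal projection $P$ of rank at most $s=O(1/\alpha)$ such that every set $S$ of at least $\alpha n$ data points satisfies*
$$\|(I-P)\mu_S\|\le C\,\frac{\sigma_S+\sigma_0}{\sqrt\alpha}.$$

The proof is in Appendix B. Next we state what the second stage needs from the distance.

**Definition 2 (Good distance).** A distance induced by a seminorm is *good*, with radii $b_1,\dots,b_k>0$, if the following hold.

- **(G1)** At least $(1-\delta)|S_i|$ points of $S_i$ lie in $B(\mu_i,b_i)$. They form the *core* of $S_i$.
- **(G2)** $\mathsf{dist}(\mu_i,\mu_j)\ge25(b_i+b_j)$ for $i\ne j$.
- **(G3)** For every data point $z$ and every $t\ge0$, all but $2\delta\alpha n$ data points of $B(z,t)$ belong to sets $S_i$ with $\mathsf{dist}(z,\mu_i)<2t+b_i$.

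The set $S_i$ is *cohesive* if every ball $B$ with $0.8\alpha n\le|B\cap S_i|\le|S_i|/2$ satisfies $|3B\cap S_i|\ge1.2|B\cap S_i|$.

**Lemma 1 (Centers and cells).** *Suppose that the distance is good, that $|S_i|\ge0.97\alpha n$ for all $i$, and that every core contains a candidate.*

*(a) `SEED()` returns at most $1/(0.9\alpha)$ centers. They split into $k$ nonempty groups such that, for each $i$, at least $(1-\delta)|S_i|$ points of $S_i$ have their nearest center in group $i$.*

*(b) If every $S_i$ is cohesive, there are exactly $k$ centers. Their trimmed cells $T_i$ satisfy $|T_i\triangle S_i|\le4\delta|S_i|$ for all $i$.*

The proof is in Appendix C. Combining the two stages gives our main result, proved in Appendix D.

**Theorem 2 (Clustering).** *Let the mixture be $\delta$-separated and let $n\ge Cd\log^2(n)/(\alpha\delta)$. Then `ASCA` runs in time $\tilde O(nd+n/\alpha)$, and with probability at least $0.9$ the following hold.*

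1. *Conclusion (a) of Lemma 1 holds.*
2. *If each component is log-concave or has weight at most $1.5\alpha$, then `ASCA` returns exactly $k$ cells, and $|T_i\triangle S_i|\le4\delta|S_i|$ for every $i$.*

**Remark 3 (Running time).** The term $n/\alpha$ is the cost of comparing points with candidates. It dominates only when $d<1/\alpha$, where no dimension reduction is needed. We do not claim nearly linear time in that regime.

**Remark 4 (Comparison for general weights).** Part 1 says that the output can be merged into an accurate clustering. The refinement computed by Diakonikolas et al. (2025) also guarantees separation between its parts, and it is exact under their "no large sub-cluster" condition. We use cohesion in place of that condition.

### 5.1 Mean estimates

**Theorem 3 (List decoding with unknown variance).** *Given any $n$ points, one can compute a list of at most $2/\alpha$ vectors in time $\tilde O(nd+d^2/\alpha+n/\alpha)$. With probability at least $0.9$, for every set $S$ of at least $\alpha n$ data points, some vector in the list is within $C(\sigma_S+\sigma_0)/\sqrt\alpha$ of $\mu_S$.*

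The proof is in Appendix E.

**Remark 5 (Comparison with earlier list decoders).** At the usual sample size $n\gtrsim d/\alpha$, and for $d\ge1/\alpha$, the time is $\tilde O(nd)$. The error $O(\sigma/\sqrt\alpha)$ is optimal (Diakonikolas et al., 2018). Thus Theorem 3 removes both the factor $n^\epsilon$ in time and the factor $\log(1/\alpha)$ in error from Diakonikolas et al. (2022).

### 5.2 Smaller separation for Gaussians

**Theorem 4.** *Fix $\gamma>0$. Suppose that the components are Gaussian, that there are no outliers, and that all $\sigma_i$ lie in a known interval $[\sigma_0,2^\Lambda\sigma_0]$ with integer $\Lambda\ge1$. Assume*
$$\|\mu_i-\mu_j\|\ge C_\gamma(\sigma_i+\sigma_j)\big(\alpha^{-\gamma}+\sqrt{\log(\Lambda/\delta)}\big)\qquad(i\neq j).$$
*Given two independent samples of size $n\ge(d\Lambda/(\alpha\delta))^{C_\gamma}$, a polynomial-time algorithm achieves conclusion (b) of Lemma 1 on the second sample with probability at least $0.9$.*

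The proof is in Appendix F.

# Appendix

The published results that we use are stated as Facts 1–8 in Appendix G.

## A Algorithm Description

**Lemma 2.** *Suppose that $M$ has at most $s$ eigenvalues that are at least $1$, and that $\|x_j\|^2/u_j\le\Gamma:=(R/\sigma_0)^8$ for all $j$. With probability $1-\beta$, in time $\tilde O(nd+d^2s)\cdot\mathrm{polylog}(1/\beta)$:*

- *`PCA()` returns an orthogonal projection $P$ of rank at most $s$ with $\|(I-P)M(I-P)\|\le16$;*
- *`SCORES()` returns estimates satisfying (1) for all $j$.*

*Proof.* Let $y_j=x_j/\sqrt{u_j}$, and let $A$ have rows $y_j^\top/\sqrt n$. Then $M=A^\top A$ and $\|A\|^2\le\Gamma$.

**Subroutine `PCA()`.** By Fact 2, compute $\tilde A$ with $\tilde O(d)$ rows such that $M/2\preceq\tilde A^\top\tilde A\preceq2M$. If $s\ge d$, let $Z=I$. Otherwise apply Fact 3 to $\tilde A$ to obtain $Z$. Set $P=ZZ^\top$, stored in this factored form. The $(s+1)$-st eigenvalue of $\tilde A^\top\tilde A$, if there is one, is at most $2$. Hence
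$$\|\tilde A(I-P)\|^2\le8,\qquad\|A(I-P)\|^2\le16.$$

**Solving linear systems.** Let $K=33(I+P\tilde A^\top\tilde AP)$. For every $v$, the norms $\|\tilde Av\|$ and $\|\tilde APv\|$ differ by at most $\sqrt8\|v\|$. Using $(a+b)^2\le2a^2+2b^2$ in both directions gives
$$I+M\preceq K\preceq561(I+M).$$
Moreover,
$$33K^{-1}=(I-P)+Z(I+Z^\top\tilde A^\top\tilde AZ)^{-1}Z^\top.$$
This takes $\tilde O(d^2s)$ time to prepare and $O(d^2)$ time to apply.

Let $W=(I+M)^{-1}$. The iteration $y\leftarrow y+K^{-1}(v-(I+M)y)$, started at $0$, contracts the error $y-Wv$ by a factor $560/561$ in the $(I+M)$-norm. So $O(\log(1/\zeta))$ iterations apply a linear operator $\tilde W$ with $\|\tilde W-W\|\le\zeta$. Each iteration costs $O(nd+d^2)$.

**Subroutine `SCORES()`.** Define
$$\psi(w)=\sum_{a=q}^{2q}\binom{2q}{a}(1-w)^{a-1}w^{2q-a+1}.$$
Then $\psi(1/(1+\lambda))=h(\lambda)/\lambda$, so $\tau_j=\|A\psi(W)y_j\|^2$. The polynomial $\psi$ has degree at most $2q$, and the absolute values of its coefficients sum to at most $16^q$. For $\zeta\le1$, it follows that
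$$\|\psi(\tilde W)-\psi(W)\|\le2q\cdot64^q\zeta=\mathrm{poly}(d)\,\zeta.$$

Draw $J$ as in Fact 1, with $O(\log(n/\beta))$ rows and $n$ columns. Compute $JA\psi(\tilde W)$ one row at a time, using that $\tilde W$ is symmetric. Return $\hat\tau_j=\|JA\psi(\tilde W)y_j\|^2$.

By Fact 1, $\|JA\psi(W)y_j\|^2\in[\frac34\tau_j,\frac43\tau_j]$ for all $j$. Since $\|J\|\le\sqrt n$, a choice $\zeta=1/\mathrm{poly}(n,d,\Gamma)$ ensures that replacing $W$ by $\tilde W$ changes each of these norms by at most $1/2$. The inequality $(a+b)^2\le\frac32a^2+3b^2$, used in both directions, gives (1). ∎

## B Proof of Theorem 1

### B.1 Preliminaries

**Lemma 3.** *The following hold.*

1. *$g$ is nondecreasing, $0\le g\le1$, and $g(1)\ge1/4$.*
2. *$g(\lambda)/\lambda^p$ is nonincreasing.*
3. *$f\le8$ and $f\le8g+1/d$.*

*Proof.* The value $h(\lambda)$ is the probability that a binomial variable with parameters $2q$ and $\lambda/(1+\lambda)$ is at least $q$. This gives part 1. Each term of $h(\lambda)/\lambda^{2q}$ is nonincreasing, which gives part 2. For $\lambda\ge1/8$ we have $f\le8g$. For $\lambda<1/8$ we have $h(\lambda)\le(4\lambda)^q$, and so $f(\lambda)\le4(4\lambda)^{2q-1}\le8\cdot4^{-q}\le1/d$. ∎

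Let $F(\lambda)=\int_0^\lambda f$, and define the potential $\Phi(M)=\operatorname{tr}F(M)\ge0$. When analyzing $\Phi$, we restrict all matrices to the span of the data, on which $M$ is positive definite.

**Lemma 4 (Smoothness).** *If $M\succ0$ and $0\preceq\Delta\preceq\theta M$, then*
$$\frac{d^2}{dt^2}\Phi(M-t\Delta)\Big|_{t=0}\le2p\theta^2\operatorname{tr}g(M).$$

*Proof.* For $\lambda>\lambda'>0$, Lemma 3 and Bernoulli's inequality give
$$g(\lambda')\ge g(\lambda)(\lambda'/\lambda)^p\ge g(\lambda)\Big(1-p\,\frac{\lambda-\lambda'}\lambda\Big).$$
Since $f(\lambda')\ge g(\lambda')/\lambda$, we obtain
$$\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\le\frac{g(\lambda)-g(\lambda')}{\lambda(\lambda-\lambda')}\le\frac{p\,g(\lambda)}{\lambda^2}\le p\,\frac{g(\lambda)+g(\lambda')}{\lambda\lambda'}.$$
The bound extends to $\lambda=\lambda'$ by continuity. Work in an eigenbasis of $M$ and let $E=M^{-1/2}\Delta M^{-1/2}$, so that $\|E\|\le\theta$. By Fact 4, the second derivative is at most
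$$p\sum_{a,b}\big(g(\lambda_a)+g(\lambda_b)\big)E_{ab}^2=2p\sum_ag(\lambda_a)\sum_bE_{ab}^2\le2p\theta^2\operatorname{tr}g(M).\qquad∎$$

### B.2 Number of rounds

Consider any initial sequence of rounds in which (1) holds.

**The soft rank stays at most $4r$.** Initially $\operatorname{tr}M\le1$, so $\rho\le8$ and $\Phi\le8$ because $f\le8$. An inflate step decreases $M$ in the semidefinite order, so it cannot increase $\rho$. Before a shrink step, (1) gives $\rho\le2r+2\le3r$. By Lemma 3, that step multiplies $\rho$ by at most $(1-\eta)^{-p}\le50/49$. Therefore, at all times,
$$\rho\le4r,\qquad\operatorname{tr}f(M)\le8\rho+1\le33r.\tag{2}$$
Since $g(1)\ge1/4$, at most $16r=s$ eigenvalues of $M$ are at least $1$.

**A shrink step raises $\Phi$ by at most $5\eta r$.** During the step, $\frac d{dt}\Phi(e^tM)=\operatorname{tr}g(e^tM)\le4r$. The step has length $-\ln(1-\eta)\le5\eta/4$.

**An inflate step lowers $\Phi$ by at least $\eta r/10$.** Let $U=\{j:\hat\tau_j\ge r/2\}$. For $j\in U$, (1) gives $\tau_j\ge0.4\hat\tau_j$. Also $\frac1n\sum_{j\in U}\hat\tau_j\ge r-r/2$. Hence
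$$\tau_j\ge r/5\quad(j\in U),\qquad\frac1n\sum_{j\in U}\tau_j\ge r/5.\tag{3}$$
The step replaces $M$ by $M-\Delta$, where $\Delta=\frac\eta n\sum_{j\in U}x_jx_j^\top/u_j\preceq\eta M$. By (3), the first-order decrease is $\operatorname{tr}(f(M)\Delta)\ge\eta r/5$.

For $t\in[0,1]$, we have $\Delta\preceq\frac\eta{1-\eta}(M-t\Delta)$ and $\operatorname{tr}g(M-t\Delta)\le4r$. Taylor's theorem and Lemma 4 give
$$\Phi(M-\Delta)-\Phi(M)\le-\frac{\eta r}5+\frac{4p\eta^2r}{(1-\eta)^2}\le-\frac{\eta r}{10}.$$

**Counting.** Suppose that $N_-$ shrink steps and $N_+$ inflate steps have been taken. Since $\Phi\ge0$, we have $N_+\eta r/10\le8+5\eta rN_-$, and so $N_+\le50N_-+1/\eta$. The counter therefore satisfies
$$H+1>c=N_--\frac{N_+}{100}\ge\frac{N_-}2-\frac1{100\eta}.$$
As $H\ge1/\eta\ge400$, we get $N_-\le3H$ and $N_+\le151H$. In particular, $u_j\ge(1-\eta)^{3H}R^2\ge R^2/\Gamma$.

Thus both hypotheses of Lemma 2 hold at the next call. Take $\beta=10^{-5}/H$. By induction and a union bound, all calls succeed with probability at least $0.99$. The loop then ends within $154H$ rounds, which gives the running time.

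### B.3 Convergence of the scales

Assume that all calls succeed. The rest of the argument is deterministic, so it applies to all sets simultaneously. Fix $S$ with $|S|\ge\alpha n$, and let $\bar u$ be the current average of $u_j$ over $S$. By Cauchy–Schwarz, every vector $v$ satisfies
$$\langle\mu_S,v\rangle^2\le\bar u\cdot\frac1{|S|}\sum_{j\in S}\frac{\langle x_j,v\rangle^2}{u_j}\le\frac{\bar u}\alpha\,v^\top Mv.\tag{4}$$
Take $v=f(M)\mu_S$. Since $\lambda f(\lambda)^2\le f(\lambda)$, this yields $\mu_S^\top f(M)\mu_S\le\bar u/\alpha$. Together with (2),
$$\frac1{|S|}\sum_{j\in S}u_j\tau_j\le\mu_S^\top f(M)\mu_S+\sigma_S^2\operatorname{tr}f(M)\le\frac{\bar u}\alpha+33r\sigma_S^2.$$

In an inflate step, each $u_j$ with $j\in U$ grows by at most $2\eta u_j$. By (3), this is at most $10\eta u_j\tau_j/r$. Since $r\alpha\ge2000$, the two kinds of step satisfy
$$\text{inflate: }\ \bar u_{\rm new}\le e^{\eta/200}\,\bar u+330\eta\sigma_S^2,\qquad\text{shrink: }\ \bar u_{\rm new}\le e^{-\eta}\,\bar u.$$

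We unroll this recursion to the end of the loop. The initial value $R^2$ is multiplied by at most $e^{-\eta(N_--N_+/200)}\le e^{-\eta H}=\sigma_0^2/R^2$.

Now consider an inflate step that is followed by $a$ shrink steps and $b$ inflate steps. The final value of the counter exceeds all earlier values, so $a\ge b/100$. The term added at this step is therefore multiplied by at most $e^{-\eta a+\eta b/200}\le e^{-\eta b/200}$. Different inflate steps have different values of $b$. Hence, at termination,
$$\bar u\le\sigma_0^2+330\eta\sigma_S^2\sum_{b\ge0}e^{-\eta b/200}\le\sigma_0^2+7\cdot10^4\,\sigma_S^2.$$

Finally, apply (4) with $v=(I-P)\mu_S$. By Lemma 2, $\|v\|^4\le16(\bar u/\alpha)\|v\|^2$, and the theorem follows. ∎

## C Proof of Lemma 1

**Purity.** Let $z$ be a data point with $\mathsf{dist}(z,\mu_i)\le5b_i$, and let $t\le6b_i$. For $j\ne i$, (G2) gives $\mathsf{dist}(z,\mu_j)\ge20b_i+25b_j\ge2t+b_j$. By (G3),
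$$B(z,t)\text{ contains at most }2\delta\alpha n\text{ data points outside }S_i.\tag{5}$$

Let $z_i$ be a candidate in the core of $S_i$. The ball $B(z_i,2b_i)$ contains the core, so it has at least $0.99|S_i|\ge0.9\alpha n$ points. By (5), $|B(z_i,6b_i)|\le1.03|S_i|$. Thus $B(z_i,2b_i)$ is isolated, and $t(z_i)\le2b_i$.

**Every center belongs to a component.** Say that $i$ *owns* a center $z$ if $t(z)\le2b_i$ and $\mathsf{dist}(z,\mu_i)\le5b_i$. By (G2), a center has at most one owner. We show by induction that every center has an owner.

Assume this for the centers kept so far. If $z_i$ has already been processed, then some center $z'$, possibly $z_i$ itself, lies within $10b_i$ of $z_i$. Its owner $j$ satisfies $\mathsf{dist}(\mu_i,\mu_j)\le11b_i+5b_j$, so $j=i$. Therefore
$$\text{once }z_i\text{ has been processed, }i\text{ owns a center.}\tag{6}$$

Let $z$ be the next center kept, and put $t=t(z)$. Its ball has more than $2\delta\alpha n$ points, so (G3) provides an $i$ with $\mathsf{dist}(z,\mu_i)<2t+b_i$. Suppose that $t>2b_i$. Then $z_i$ was processed earlier, and (6) gives a center within $2t+6b_i<5t$ of $z$. This contradicts the rule for keeping $z$. Hence $t\le2b_i$, and $i$ owns $z$.

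**Part (a).** The balls $B(z,t(z))$ around distinct centers are disjoint, so there are at most $1/(0.9\alpha)$ centers. Group the centers by owner. By (6), no group is empty. A core point of $S_i$ is within $6b_i$ of each center owned by $i$, and at least $24b_i$ from all other centers. This proves (a).

**Part (b).** Let $i$ own $z$, and let $B=B(z,t(z))$. By (5), $|B\cap S_i|\ge0.97|B|\ge0.8\alpha n$. Since $B$ is isolated,
$$|3B\cap S_i|\le1.1|B|<1.2|B\cap S_i|.$$
Cohesion then forces $|B\cap S_i|>|S_i|/2$. These balls are disjoint, so $i$ owns exactly one center, which we call $c_i$.

By (G2), $\mathsf{dist}(c_i,c_j)\ge20(b_i+b_j)$. Put $t=\mathrm{gap}(c_i)/3$. Then $t\ge6b_i$, so $T_i$ contains the core of $S_i$. For $j\ne i$,
$$\mathsf{dist}(c_i,\mu_j)\ge\mathsf{dist}(c_i,c_j)-5b_j\ge2t+\tfrac{20}3b_j-5b_j\ge2t+b_j.$$
By (G3), $|T_i\setminus S_i|\le2\delta\alpha n$. If $k=1$, the same bound follows from (G3) with $t$ large. Hence $|T_i\triangle S_i|\le\delta|S_i|+2\delta\alpha n\le4\delta|S_i|$. ∎

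## D Proof of Theorem 2

We verify the hypotheses of Lemma 1. Apart from the event of Theorem 1, all events below hold together with probability $1-O(1/n)$. Let $s=\Theta(1/\alpha)$ be the rank bound in the call `RESCALE`$(\alpha/2,\sigma_0)$, and set
$$b_i=1.1\,\sigma_i\sqrt{8s/\delta}.$$

**Regular subsets.** Let $n_i$ be the number of samples drawn from $D_i$. By Chernoff's bound, $n_i\in[0.99,1.01]\,w_in$, and so $|S_i|\ge0.98w_in$.

Call a sample from $D_i$ *long* if $\|x-\mu_i\|^2>8d\sigma_i^2/\delta$. This has probability at most $\delta/8$, so at most $\delta n_i/4$ samples are long. Let $S_i'$ be $S_i$ without its long samples. Then $|S_i'|\ge0.98n_i\ge\alpha n/2$. Fact 5, applied before the adversary acts and with long samples contributing zero, gives
$$\sum_{x\in S_i'}(x-\mu_i)(x-\mu_i)^\top\preceq2n_i\sigma_i^2I.\tag{7}$$
Thus $\sigma_{S_i'}$ and $\|\mu_{S_i'}-\mu_i\|$ are both at most $\sqrt3\sigma_i$. Theorem 1 now yields
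$$\|(I-P)\mu_i\|=O(\sigma_i/\sqrt\alpha).\tag{8}$$

**The random projection.** The matrix $G$ is independent of the data and of $P$. By Fact 1, each fixed vector is distorted with probability at most $n^{-6}$. So for all pairs $x,y$ among the data points and the means,
$$0.9\|P(x-y)\|\le\mathsf{dist}(x,y)\le1.1\|P(x-y)\|.\tag{9}$$
Let $X$ be a fresh sample from the mixture. Markov's inequality over $G$ and a union bound also give, for every data point $z$,
$$\Pr_X\big[\mathsf{dist}(X,z)<0.9\|P(X-z)\|\big]\le1/n.\tag{10}$$

**(G1) and (G2).** By (7), $\sum_{x\in S_i'}\|P(x-\mu_i)\|^2\le2n_is\sigma_i^2$. So at most $\delta n_i/4$ points of $S_i'$ have $\|P(x-\mu_i)\|>b_i/1.1$. Adding the long samples and using (9) gives (G1). Definition 1, with (8) and (9), gives (G2). Each core has at least $0.9\alpha n$ points, so each core contains a candidate.

**(G3).** For a data point $z$ and $t\ge0$, consider the set of labelled points
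$$Q_{z,t}=\{(x,i):\mathsf{dist}(x,z)\le t,\ \ \mathsf{dist}(z,\mu_i)\ge2t+b_i\}.$$
Let $(x,i)\in Q_{z,t}$ lie outside the event in (10). Let $v$ be the unit vector along $P(z-\mu_i)$, which does not depend on $x$. Then
$$\langle x-\mu_i,v\rangle\ge\frac{2t+b_i}{1.1}-\frac t{0.9}\ge\frac{b_i}{1.1}.$$
By Chebyshev's inequality, this has probability at most $\delta/(8s)\le\delta\alpha/8$ under $D_i$. So $Q_{z,t}$ has probability at most $\delta\alpha/8+1/n$ under the labelled mixture.

The set $Q_{z,t}$ is defined by two polynomial inequalities of bounded degree in the parameters $(GP,z,t)$. As these parameters range over all values, the resulting class has VC dimension $O(d\log n)$. Fact 6 holds uniformly over this fixed class, so the dependence of $P$ and $z$ on the data is harmless. It shows that each $Q_{z,t}$ contains at most $\delta\alpha n$ of the original samples. The adversary adds at most $\delta\alpha n$ points, which proves (G3) and part 1.

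**Cohesion.** If $w_i\le1.5\alpha$, then $|S_i|/2<0.8\alpha n$ and cohesion is vacuous. Now let $D_i$ be log-concave. Balls also belong to a fixed class of VC dimension $O(d\log n)$. By Fact 6, allowing for the replaced points, every ball $B$ satisfies
$$0.99\,nw_iD_i(B)-0.02\alpha n\le|B\cap S_i|\le1.01\,nw_iD_i(B)+0.02\alpha n.\tag{11}$$
Suppose that $m=|B\cap S_i|$ lies in $[0.8\alpha n,|S_i|/2]$. Then (11) gives $D_i(B)\le0.54$ and $nw_iD_i(B)\ge0.96m$. By Fact 7,
$$D_i(3B)\ge D_i(B)\big(2-D_i(B)\big)\ge1.46\,D_i(B).$$
Applying (11) to $3B$, we get $|3B\cap S_i|\ge(0.99\cdot1.46\cdot0.96-0.025)m\ge1.2m$. Thus $S_i$ is cohesive, and part 2 follows.

**Running time.** Since $n\ge d/\alpha$, `RESCALE()` takes $\tilde O(nd)$ time. So does computing $GP$ and all the vectors $GPx_j$. Each distance then costs $O(\log n)$, so `SEED()` and `ASSIGN()` take $\tilde O(n/\alpha)$ time. ∎

## E Proof of Theorem 3

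Compute $P$ by `RESCALE`$(\alpha,\sigma_0)$ and define $\mathsf{dist}$ as in Algorithm 1, so that (9) holds for all pairs of data points. Let $m=\lceil\alpha n/2\rceil$. For a data point $z$, let $N(z)$ be its $m$ nearest data points, with ties broken by index. Let $t_m(z)$ be the largest distance from $z$ to a point of $N(z)$.

Sample $\lceil C\log(2n)/\alpha\rceil$ candidates. With probability at least $0.99$, they meet all $n$ sets $N(z)$. Process the candidates by increasing $t_m$, and keep $z$ if $N(z)$ is disjoint from $N(z')$ for every $z'$ kept earlier. Output $Pz$ for each kept $z$. The list has size at most $n/m\le2/\alpha$. Neighborhoods are computed only for candidates, which gives the running time.

Fix $S$ with $|S|\ge\alpha n$, and let $b=\sigma_S\sqrt{2s}$. By Markov's inequality, at least $m$ points $x\in S$ have $\|P(x-\mu_S)\|\le b$. Fix one such $x$. Then $t_m(x)\le2.2b$.

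A candidate $z\in N(x)$ satisfies $\mathsf{dist}(x,z)\le2.2b$ and $t_m(z)\le4.4b$. Some kept $z'$, possibly $z$ itself, has $t_m(z')\le t_m(z)$ and $N(z')\cap N(z)\neq\emptyset$. Hence $\mathsf{dist}(x,z')\le11b$, and
$$\|Pz'-\mu_S\|\le\frac{11b}{0.9}+b+\|(I-P)\mu_S\|.$$
Theorem 1 completes the proof. ∎

## F Proof of Theorem 4

Split the first sample into $O(\log(2/\alpha))$ parts. On each part, run the algorithm of Fact 8 with inlier fraction $\alpha/2$ at each scale $2^a\sigma_0$, $0\le a\le\Lambda$. Let $\mathcal L$ be the union of the lists, so $|\mathcal L|\le\mathrm{poly}(\Lambda/\alpha)$. With probability at least $0.99$, each $\mu_i$ is within $\varepsilon_i=O_\gamma(\sigma_i\alpha^{-\gamma})$ of some $\nu_i\in\mathcal L$. Define
$$\mathsf{dist}(x,y)=\max_{\nu\ne\nu'\in\mathcal L}\frac{|\langle x-y,\nu-\nu'\rangle|}{\|\nu-\nu'\|},\qquad b_i=C\sigma_i\sqrt{\log\frac{\Lambda}{\alpha\delta}},$$
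where an empty maximum is $0$. Run `SEED()` and `ASSIGN()` on the second sample with this distance.

By the Gaussian tail bound and a union bound over directions, a sample from $D_i$ has $\mathsf{dist}(x,\mu_i)\ge b_i$ with probability at most $\delta\alpha/4$. So at most $\delta\alpha n/2$ points are this far from their own mean, except with probability $O(1/n)$. This implies (G1) and (G3).

The direction $\nu_i-\nu_j$ shows that $\mathsf{dist}(\mu_i,\mu_j)\ge\|\mu_i-\mu_j\|-2(\varepsilon_i+\varepsilon_j)$. Since $\sqrt{\log(1/\alpha)}=O_\gamma(\alpha^{-\gamma})$, the assumed separation gives (G2).

Balls are boxes in at most $|\mathcal L|^2$ fixed linear coordinates, so they have VC dimension at most $2|\mathcal L|^2$. Hence (11) holds, and cohesion follows as in Appendix D. The conditions on sizes and candidates also follow as there. Lemma 1(b) applies. ∎

## G Additional Technical Lemmas

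In Facts 2 and 3, failure probability $\beta$ costs an extra factor $\mathrm{polylog}(1/\beta)$.

**Fact 1** (Achlioptas, 2003). If $J$ has $\ell$ rows and independent uniform entries $\pm1/\sqrt\ell$, then each fixed $v$ satisfies $0.9\|v\|\le\|Jv\|\le1.1\|v\|$ with probability at least $1-2e^{-\ell/C}$.

**Fact 2** (Subspace embedding; see Woodruff, 2014). Given $A\in\mathbb R^{n\times d}$, one can compute in time $\tilde O(nd)$ a matrix $\tilde A$ with $\tilde O(d)$ rows such that $\frac12A^\top A\preceq\tilde A^\top\tilde A\preceq2A^\top A$.

**Fact 3** (Block power method; see Musco and Musco, 2015). Given $\tilde A\in\mathbb R^{m\times d}$ and $s<d$, one can compute in time $\tilde O((m+d)ds)$ a matrix $Z\in\mathbb R^{d\times s}$ with orthonormal columns such that $\|\tilde A(I-ZZ^\top)\|$ is at most twice the $(s+1)$-st singular value of $\tilde A$.

**Fact 4** (Daleckii–Krein; see Bhatia, 1997, Section V.3). Let $F$ be smooth with $F'=f$, let $M=\mathrm{diag}(\lambda_a)$, and let $\Delta$ be symmetric. The second derivative of $\operatorname{tr}F(M+t\Delta)$ at $t=0$ is $\sum_{a,b}\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}\Delta_{ab}^2$. The quotient is read as $f'(\lambda_a)$ when $\lambda_a=\lambda_b$.

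**Fact 5** (Tropp, 2012). If $Y_j$ are independent $d\times d$ matrices with $0\preceq Y_j\preceq LI$ and $\sum_j\mathbb EY_j\preceq mI$, then $\Pr[\|\sum_jY_j\|\ge2m]\le d(e/4)^{m/L}$.

**Fact 6** (Relative deviations; see Boucheron et al., 2005, Section 5.1). Fix a class of VC dimension $V\ge1$ and draw $n$ independent samples. With probability at least $1-n^{-2}$, every set $Q$ in the class contains a number of samples within $0.01\,n\Pr[Q]+CV\log n$ of $n\Pr[Q]$. A class defined by a bounded number of polynomial inequalities of bounded degree in $m$ real parameters has $V=O(m)$ (Goldberg and Jerrum, 1995).

**Fact 7** (Lovász and Simonovits, 1993; Guédon, 1999). Let $D$ be a log-concave probability measure, and let $B$ be a closed convex set symmetric about some point. Its dilation $3B$ about that point satisfies $1-D(3B)\le(1-D(B))^2$.

**Fact 8** (Kothari et al., 2018). Fix $\gamma>0$. Suppose that among $n\ge(2d/\alpha)^{C_\gamma}$ points, at least $\alpha n$ are independent samples from a Gaussian with covariance at most $\sigma^2I$. Given $\alpha$ and $\sigma$, a polynomial-time algorithm returns $O(1/\alpha)$ vectors. With probability at least $0.9$, one of them is within $O_\gamma(\sigma\alpha^{-\gamma})$ of the mean of that Gaussian.
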